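# Pseudo-Counts $1-o(N^{-1/3})$ Are Necessary and Sufficient for Mean-Field and Exact Inference of Zero-Field Ising Models to Agree on All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field (MF) inference of interactions works best in practice when the measured correlations are first shrunk by a large pseudo-count $\alpha$. This has been explained by a cancellation between the bias of the shrinkage and the error of the MF approximation. We ask how much of the MF error itself survives, by comparing the MF couplings with the exact maximum-entropy couplings of the same regularized correlations. For $N$ Ising spins with zero magnetizations, we prove that the relative root mean square error, maximized over all data and capped at one, is of order $\min\{1,(1-\alpha)^2+N(1-\alpha)^3\}$. The upper bound uses only the smallest eigenvalue of the correlation matrix and allows susceptibilities of order $N^{2/3}$. Beyond the threshold we exhibit Ising models on which MF inference has relative error close to one or larger, for every pseudo-count and every uniform $L_2$ penalty. For homogeneous Potts models with three or more symbols, the threshold lies at $1-\alpha$ of order $1/N$.

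## I. Introduction

Interactions between neurons, or between the residues of a protein, are often estimated by fitting an Ising or Potts model to measured correlations [1,2]. The exact fit is costly. The mean-field (MF) approximation replaces it with a matrix inversion, usually after the data have been mixed with a fraction $\alpha$ of uniformly random configurations, called the pseudo-count.

Barton, Cocco, De Leonardis and Monasson [3] studied why $\alpha$ should remain large even when sampling is perfect. Using small systems, simulations and a $1/m$ expansion of the $O(m)$ model, they argued that MF overestimates strong couplings and that the pseudo-count compensates for this. Two errors are therefore involved. The pseudo-count changes the inverse problem, and MF then solves the changed problem only approximately.

Here we isolate the second error. *How large must the pseudo-count be for MF to solve the regularized problem correctly, whatever the data?* For two spins the relative error is about $\frac23t^2$ at small $t=1-\alpha$. We show that for $N$ Ising spins in zero field its worst-case order is $t^2+Nt^3$, until it saturates.

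The closest earlier work is the expansion of Sessak and Monasson [4]. At zero magnetization their expansion parameter is our $t$, and their first correction to MF is $-\frac23t^3c_{ij}^3$. Comparing it with couplings of order $1/N$ suggests the combination $Nt^3$. The expansion, however, comes without a remainder bound, and MF methods are known to break down when several thermodynamic states appear [4,5]. The rigorous results we know of for dense networks treat particular families, such as the high-temperature Sherrington–Kirkpatrick model [6] or repulsive interactions of rank one [7]. Our upper bound assumes nothing about the signs or the graph of the couplings. It allows susceptibilities of order $N^{2/3}$, beyond the value $N^{1/2}$ of the critical Curie–Weiss model, and we prove a matching lower bound.

Section II states the results and derives an identity for the MF error. Section III analyzes toy models and treats the Potts case. Section IV proves the upper bound for arbitrary Ising networks, and Section V shows that it is attained. Section VI concludes.

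## II. Reminder on mean-field inference, and main results

We write $X\lesssim Y$ or $X=O(Y)$ for bounds that hold up to a universal constant, and $X\asymp Y$ for two-sided bounds. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $J_i$ is row $i$ of $J$. For vectors, $|\cdot|_s$ is the $\ell_s$ norm and $|\cdot|=|\cdot|_2$. Scalar functions act on vectors componentwise.

### A. Mean-field and exact couplings

Let $c$ be the correlation matrix of any distribution on $\{\pm1\}^N$ with zero means. A pseudo-count $\alpha=1-t\in(0,1)$ replaces $c$ with
$$\Sigma=(1-t)I+t\,c .$$
The MF couplings are $J^{MF}_{ij}=-K_{ij}$ for $i\ne j$, where $K=\Sigma^{-1}$. The exact couplings $J$ are those for which
$$P(\sigma)\propto e^{H(\sigma)},\qquad H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j,$$
has correlation matrix $\Sigma$. Coupling matrices have zero diagonal, and $\langle\cdot\rangle$ denotes averages under $P$. Since $\Sigma$ lies in the interior of the set of realizable correlations, $J$ exists, is unique, and depends continuously on $\Sigma$ [8, Ch. 3].

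As in [3], we cap relative errors at one, and define
$$\varepsilon(N,t)=\sup_{c\ne I}\ \min\left\{1,\frac{\|J^{MF}-J\|_F}{\|J\|_F}\right\}.$$
This is nondecreasing in $N$, since independent spins can be added. It is nondecreasing in $t$, since the data can be mixed with the uniform distribution $U$.

### B. Main results

**Theorem 1.** For all $N\ge2$ and $0<t<1$,
$$\varepsilon(N,t)\asymp\min\{1,\ t^2+Nt^3\}.$$

The upper bound follows from a statement about true couplings that makes no reference to regularization.

**Theorem 2.** There is a universal $\kappa_0>0$ with the following property. If the correlation matrix of a zero-field Ising model satisfies $\Sigma\succeq(1-t)I$ with $0<Nt^3\le\kappa_0$, then
$$\|J^{MF}-J\|_F\lesssim(t^2+Nt^3)\,\|J\|_F .$$

Magnetized data can be handled by adding a spin $\sigma_0$ and symmetrizing. The fields become the couplings $J_{0i}$, and the MF couplings between the original spins are unchanged, by the Schur complement formula. Theorem 2 then bounds the error relative to the joint norm of fields and couplings.

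### C. An identity for the mean-field error

Let $h=J\sigma$, so that $m_i=\tanh h_i$ is the mean of $\sigma_i$ given the other spins. Set
$$g(z)=1-\tanh^2z,\qquad \psi(z)=z-\tanh z,\qquad D=\operatorname{diag}(D_i),\quad D_i=\langle g(h_i)\rangle .$$
Note that $|\psi(z)|\le\min(|z|,|z|^3/3)$. Averaging over one spin at a time gives Callen's identity [9], $\langle(\sigma-m)\sigma^T\rangle=D$. Hence the vector
$$r=\sigma-m-DK\sigma=\psi(h)+(I-J-DK)\sigma \tag{1}$$
is uncorrelated with $\sigma$. It is the residual of $\psi(h)$ after linear regression on the spins. With $\Gamma=\langle rr^T\rangle$ we obtain
$$F:=\langle(\sigma-m)(\sigma-m)^T\rangle=DKD+\Gamma,\qquad 0\preceq\Gamma\preceq\langle\psi(h)\psi(h)^T\rangle. \tag{2}$$

We also compute $F$ directly, in the manner of [10]. For $i\neq j$ put $h_{j\setminus i}=h_j-J_{ij}\sigma_i$, and let $\bar g_{ij}$ be the mean of $g$ on the interval with endpoints $h_{j\setminus i}\pm J_{ij}$. Then $m_j$ equals $\sigma_iJ_{ij}\bar g_{ij}$ plus a term that does not involve $\sigma_i$. Averaging over $\sigma_i$ gives
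$$F_{ii}=D_i,\qquad F_{ij}=\langle m_im_j\rangle-\Sigma_{ij}=-J_{ij}\langle g(h_i)\bar g_{ij}\rangle\quad(i\ne j). \tag{3}$$

Finally, the Gibbs variational principle gives, for every distribution $\rho$,
$$\mathbb E_\rho H-\mathrm{KL}(\rho\|U)\le\log\mathbb E_Ue^H\le\langle H\rangle . \tag{4}$$

## III. Failure of mean-field inference: a toy-model analysis

### A. Ising model: Case of two spins

For two identical spins in the data, $J_{12}=\operatorname{artanh}t$ and $J_{12}^{MF}=t/(1-t^2)$. The power series of $\operatorname{artanh}$ gives $(1-t^2)\operatorname{artanh}t\le t(1-\frac23t^2)$. Therefore
$$\varepsilon(N,t)\ge\tfrac23t^2 . \tag{5}$$

### B. Ising model: Case of four groups of spins

Let $N\ge8$ be a multiple of four. Divide the spins into equal groups $a=0,1,2,3$, and give the spins of group $a$ the angle $\phi_i=a\pi/4$. To generate data, draw a uniform angle $\phi$, then independent spins with means $\cos(\phi-\phi_i)$.

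For $k=1,3$, let $\Pi_k$ project onto the span of the vectors $(\cos k\phi_i)_i$ and $(\sin k\phi_i)_i$. These two orthogonal planes span the vectors that are constant on groups. We have
$$c=\tfrac12I+\tfrac N4\Pi_1,\qquad \Sigma=\left(1-\tfrac t2\right)I+\tfrac{Nt}4\Pi_1 .$$

The matrix $\Sigma$ is invariant under permutations within groups, and under the cyclic shift of the groups with a sign change from group 3 to group 0. By uniqueness, so is $J$. It follows that $D$ is scalar and that
$$J=j_1\Pi_1+j_3\Pi_3+j_0(I-\Pi_1-\Pi_3).$$
Write $h=u+y$ with $u=\Pi_1h$. Since $\Sigma\preceq I$ on the complement of the first plane,
$$\langle|m-\tanh u|^2\rangle\le\langle|y|^2\rangle\le\|J\|_F^2 . \tag{6}$$

#### 1. The spins generate a harmonic that is absent from the data

**Lemma 1.** If $Nt\ge8$ and $\|J\|_F^2\le Nt/16$, then $\langle|\Pi_3\tanh u|^2\rangle\gtrsim Nt^3$.

*Proof.* Index group-constant vectors by $a\in\mathbb Z_8$, with $v_{a+4}=-v_a$. The linear form $v_{a-1}+v_{a+1}-\sqrt2\,v_a$ vanishes on the range of $\Pi_1$. Its square is therefore at most $16|\Pi_3v|^2/N$.

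Choose $a$ with $u_a=z:=|u|_\infty$, and set $w=\sqrt2-1$. The numbers $u_{a\pm1}$ sum to $(1+w)z$, so both lie in $[wz,z]$. By concavity,
$$\tanh u_{a-1}+\tanh u_{a+1}-\sqrt2\tanh u_a\ge\tanh(wz)-w\tanh z\gtrsim\tanh^3z .$$
The last bound holds because the ratio of the two sides is positive and continuous, with positive limits at $0$ and $\infty$. Thus $|\Pi_3\tanh u|^2\gtrsim N\tanh^6z$.

The diagonal of (2) gives $D_i\le1/K_{ii}$, and here $K_{ii}\ge(1-2/N)/(1-t/2)$. So $\langle m_i^2\rangle=1-D_i\ge t/2-2/N\ge t/4$. By (6) and the triangle inequality, $\langle|\tanh u|^2\rangle\ge Nt/16$. Hence $\langle\tanh^2z\rangle\ge t/16$, and Jensen's inequality concludes the proof. ∎

#### 2. Neither pseudo-counts nor $L_2$ penalties recover the couplings

**Theorem 3.** There is a universal $C_0$ such that, if $t\le\frac12$ and $Nt^3\ge C_0$, the four-group model satisfies $\|J\|_F^2\gtrsim Nt^3$ and $0\le j_1\le8\log2$. Moreover, if $\hat J$ is the off-diagonal part of $f(\Sigma)$ for any real function $f$ applied to the eigenvalues, then
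$$\|\hat J-J\|_F^2\ge\left(1-O\Big(\frac1{Nt^3}\Big)\right)\|J\|_F^2 .$$

*Proof.* For the first bound we may assume $\|J\|_F^2\le Nt/16$. Decompose
$$\Pi_3\tanh u=\Pi_3\sigma-\Pi_3(\sigma-m)-\Pi_3(m-\tanh u).$$
By (3), $|F_{ij}|\le|J_{ij}|$ for $i\neq j$. The three terms therefore have mean squares at most $2$, $2(1+\|J\|_F)$ and $\|J\|_F^2$. Lemma 1 gives $Nt^3\lesssim1+\|J\|_F^2$, which proves the bound when $C_0$ is large.

The mean of $H$ is $Nj_1/4$ under the data and $tNj_1/4$ under $P$. Taking $\rho=U$ in (4) gives $j_1\ge0$. Taking $\rho$ to be the data gives $(1-t)Nj_1/4\le N\log2$.

Finally, $\hat J$ is a multiple of the off-diagonal part of $\Pi_1$. That matrix has Frobenius norm at least one, and its inner product with $J$ is $2j_1$. Hence $\|\hat J-J\|_F^2\ge\|J\|_F^2-4j_1^2$. ∎

Now regard $P$ as the true model, perfectly sampled. MF inference with any pseudo-count gives an estimate of the form in Theorem 3. So does the $L_2$ scheme of [3], which maximizes
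$$\log\det\hat K-\operatorname{tr}\hat K\Sigma-\gamma\sum_{i<j}\hat K_{ij}^2 .$$
Indeed, the unique maximizer has constant diagonal by symmetry, and it satisfies $\Sigma=\hat K^{-1}-\gamma(\hat K-\hat K_{11}I)$. The right side is a strictly decreasing function of $\hat K$, so $\hat K$ is a function of $\Sigma$. Both schemes thus miss almost all of $J$ when $Nt^3$ is large.

### C. Potts model: Homogeneous case

Fix $q\ge3$ and $d=q-1$. Represent the symbols by vectors $v_a\in\mathbb R^d$ with $v_a\cdot v_b=q\delta_{ab}-1$. Consider data that are invariant under simultaneous relabeling of the symbols at all sites, so that the mean of $\sigma_i\sigma_j^T$ is $c_{ij}I_d$. The exact fit is the homogeneous model of [3], with $H=\sum_{i<j}J_{ij}\,\sigma_i\cdot\sigma_j$. The formulas for $\Sigma$ and $J^{MF}$ are unchanged. Let $\varepsilon_q(N,t)$ be the worst capped relative error over such data.

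**Theorem 4.** For each $q\ge3$ there are constants $C_q,\kappa_q>0$ such that $\varepsilon_q(N,t)\le C_qNt$ always, and $\varepsilon_q(N,t)\ge\kappa_q$ whenever $Nt\ge C_q$.

*Proof.* In this proof constants may depend on $q$. For the upper bound we may assume that $Nt$ is small. Put $E=\Sigma-I$, so that $|E_{ij}|\le t$ and $\|E\|\le Nt$. A spin in a field $h$ has mean $h-\Psi(h)$, with $|\Psi(h)|\lesssim|h|^2$. Averaging over $\sigma_i$ gives
$$E_{ij}=J_{ij}+(JE)_{ij}-\tfrac1d\langle\Psi(h_i)\cdot\sigma_j\rangle\qquad(j\ne i).$$
We have $|h_i|\lesssim|J_i|_1$, $\langle|h_i|^2\rangle\lesssim|J_i|^2$ and $\|\Sigma\|\le2$. Testing against unit vectors and using Cauchy–Schwarz,
$$|E_i-J_i|\lesssim(Nt+|J_i|_1)\,|J_i| .$$

Replace $E$ with $\tau E$ and let $\tau$ increase from 0 to 1. As long as $|J_i|_1\le3Nt$, the last bound gives $|J_i|\le2|E_i|\le2\sqrt N\,t$, hence $|J_i|_1\le2Nt$. By continuity this persists up to $\tau=1$, so $\|E-J\|_F\lesssim Nt\|J\|_F$. Since $K=I-E+E^2K$, we also have $\|J^{MF}-E\|_F\le2Nt\|E\|_F$. This proves the upper bound.

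For the lower bound, let all spins in the data carry the same random symbol. The exact couplings then have a common value $J_0$, which is positive by (4) with $\rho=U$. Next apply (4) to independent spins that take one fixed symbol with probability $1-1/q$ and the others with equal probabilities. This is the ordered state at the first-order transition of the mean-field Potts model [11]. Each spin has squared mean $(q-2)^2/(q-1)\ge d/4$ and relative entropy $\frac{q-2}q\log(q-1)$. For $t<\frac14$ we obtain
$$(N-1)J_0\le\frac{b_q}{1-4t},\qquad b_q=\frac{2(q-1)\log(q-1)}{q(q-2)}<1 .$$
On the other hand, $J^{MF}_{ij}=t/[(1-t)(1+x)]$ with $x=(N-1)t$. Therefore
$$\frac{J_{ij}^{MF}}{J_0}\ge\frac{1-4t}{b_q}\,\frac x{1+x}.$$
Fix $x$ with $x/(1+x)>b_q$. At $t=x/(N-1)$ the ratio exceeds one by a fixed amount for all large $N$. Monotonicity of $\varepsilon_q$ in $t$ completes the proof. ∎

For $q=21$, in the regime $1/N\ll t\ll1$, MF overestimates these couplings by a factor that is asymptotically at least $1/b_{21}\simeq3.3$.

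## IV. Analysis of arbitrary Ising networks

We now prove Theorem 2. Set
$$n=1+Nt^2,\qquad p=2n,\qquad \delta=nt=t+Nt^3,\qquad \|X\|_s=\langle|X|^s\rangle^{1/s}.$$
Both $t$ and $\delta$ are small when $\kappa_0$ is small, but $n$ may be large. We assume provisionally that
$$\|J\|\le2,\qquad\langle h_i^2\rangle\le4t\quad\text{for all }i. \tag{7}$$
This assumption is removed in Section IV C. It implies $|J_i|^2\le8t$ and $\|I-D\|\le4t$.

### A. Reduction to a Gaussian weight on the hypercube

Since $|g'|\le1$, we have $|\bar g_{ij}-g(h_j)|\le|J_{ij}|$. Let $S=\operatorname{diag}(m_i^2)$. Then (3) reads
$$F=D-\langle(I-S)J(I-S)\rangle+R,\qquad|R_{ij}|\le J_{ij}^2 .$$
The symmetric matrix $R$ has absolute row sums at most $8t$. Also $\|\langle S\rangle\|\le4t$, and $|\langle a^TSJSa\rangle|\le\|J\|\langle|Sa|^2\rangle\le8t$ for unit vectors $a$. Hence $\|F-(I-J)\|\lesssim t$. Since $\|K\|\le2$, equation (2) gives
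$$\|I-J-K-\Gamma\|\lesssim t. \tag{8}$$

As $\Gamma\succeq0$, there is a universal $C$ such that $A=(1+Ct)I-J$ satisfies
$$0\prec A^{-1}\preceq\Sigma,\qquad\|A\|\le4,\qquad P(\sigma)\propto e^{-\sigma^TA\sigma/2}.$$

### B. Local fields remain small

The next lemma is the main step. Let $V=\sum_ih_i^4$.

**Lemma 2.** Under (7), every linear form $f=a\cdot\sigma$ satisfies $\|f\|_{4p}^2\lesssim n\langle f^2\rangle$. Moreover, $\|V\|_p\lesssim Nt^2$.

We use two published facts. First, under any distribution on the hypercube, the innovations $\eta_i=\sigma_i-\mathbb E[\sigma_i\mid\sigma_1,\dots,\sigma_{i-1}]$ satisfy $\mathbb Ee^{a\cdot\eta}\le e^{|a|^2/2}$ for all $a$ (Azuma–Hoeffding). Second, for any random vector with this property, any seminorm $\mathcal N$ and any $s\ge1$,
$$(\mathbb E\,\mathcal N(\eta)^s)^{1/s}\lesssim\mathbb E\,\mathcal N(G)+\sqrt s\,\max_{|z|=1}\mathcal N(z), \tag{9}$$
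where $G$ is a standard Gaussian vector. This is Talagrand's comparison theorem, obtained from generic chaining and the majorizing measure theorem [12, Ch. 2].

The proof compares $P$ with a distribution that draws the spins one at a time, as in Klein's sampler for Gaussian weights on lattices [13].

#### 1. Triangular factorization

Write $A=(I-B)^T\beta(I-B)$, with $B$ strictly lower triangular and $\beta$ positive diagonal. Put $I+L=(I-B)^{-1}$. Then
$$\frac1{\beta_i}+\sum_j\frac{L_{ij}^2}{\beta_j}=(A^{-1})_{ii}\le1,\qquad\beta_i+\sum_k\beta_kB_{ki}^2=A_{ii}=1+Ct .$$
Consequently $1\le\beta_i\le1+Ct$ and $\|I-B\|\le2$. The rows of $L$ and the columns of $B$ have squared norms $O(t)$.

Let $\ell=B\sigma$, so that $\ell_i$ depends only on earlier spins. Then
$$P(\sigma)=\frac{2^{-N}}Z\exp\sum_i\beta_i\left(\sigma_i\ell_i-\tfrac12\ell_i^2\right)$$
for a normalizing constant $Z$.

#### 2. Lower bound on the normalization

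Define a trial distribution $\rho$ recursively. Given the earlier spins, let $\sigma_i$ have mean $\mu_i=\tanh v_i$, where $v=L\zeta$ and $\zeta=\sigma-\mu$. Then $\sigma=(I+L)\zeta-\psi(v)$, and so $\ell-\mu=(I-B)\psi(v)$.

A spin of mean $\mu$ has relative entropy at most $\mu^2/2+\mu^4$ with respect to a uniform spin. The variational principle and the chain rule give
$$\log Z\ge\mathbb E_\rho\Big[\sum_i\big(\tfrac12(\beta_i-1)\mu_i^2-\mu_i^4\big)-\tfrac12\psi(v)^TA\,\psi(v)\Big]\ge-3\sum_i\mathbb E_\rho v_i^4 ,$$
where we used $|\psi(z)|\le z^2$. By Azuma–Hoeffding, $\mathbb E_\rho v_i^4\lesssim t^2$. Thus $\log Z\ge-O(n)$.

#### 3. Comparison with the sequential distribution

Let $Q(\sigma)=\prod_ie^{\beta_i\sigma_i\ell_i}/(2\cosh\beta_i\ell_i)$, which is a probability distribution. Set $\omega(z)=\min(z^2,z^4)$ and $W=\sum_i\omega(\ell_i)$. There is a universal $\kappa>0$ with $\log\cosh z\le z^2/2-2\kappa\,\omega(z)$. For small $t$ it follows that
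$$\log\cosh(\beta_i\ell_i)-\tfrac12\beta_i\ell_i^2\le O(t)\ell_i^2-2\kappa\,\omega(\ell_i)\le O(t^2)-\kappa\,\omega(\ell_i).$$
Summing over $i$ and using the bound on $Z$,
$$P(\sigma)\le e^{O(n)-\kappa W}\,Q(\sigma). \tag{10}$$
This has two consequences. First, $\langle e^{\kappa W}\rangle\le e^{O(n)}$, so $\|W\|_{2p}\lesssim n$. Second, the $L^{4p}(P)$ norm of any variable is at most a constant times its $L^{4p}(Q)$ norm.

Write $\xi:=\sigma-\ell=\eta+\Delta$, where $\eta_i=\sigma_i-\tanh(\beta_i\ell_i)$ are the innovations of $Q$ and $\Delta_i=\tanh(\beta_i\ell_i)-\ell_i$. We have
$$\Delta_i^2\lesssim t^2\ell_i^2+\omega(\ell_i)\lesssim t^2+\omega(\ell_i),$$
so $|\Delta|^2\lesssim n+W$. Applying (9) to $\eta$ under $Q$, we conclude that for every seminorm
$$\|\mathcal N(\xi)\|_{4p}\lesssim\mathbb E\,\mathcal N(G)+\sqrt n\,\max_{|z|=1}\mathcal N(z). \tag{11}$$

#### 4. End of the proof of Lemma 2

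A linear form $f=a\cdot\sigma$ equals $b\cdot\xi$ with $b=(I+L)^Ta$, and $|b|^2\le2a^TA^{-1}a\le2\langle f^2\rangle$. So (11) gives the first claim. If $Nt^2\le1$, that claim already yields $\|V\|_p\le\sum_i\|h_i\|_{4p}^4\lesssim Nt^2$. It remains to prove $\|V\|_p\lesssim n$.

Let $T=B^T\beta$. The factorization of $A$ gives
$$h_i=(A_{ii}-\beta_i)\sigma_i+\beta_i\ell_i+(T\xi)_i ,$$
and therefore $V\lesssim Nt^4+|\ell|_4^4+|T\xi|_4^4$.

Since $\ell=L\xi$, equation (11) gives $\big\||\ell|_\infty\big\|_{4p}\lesssim\sqrt{t\log(2N)}+\sqrt{nt}\lesssim1$. Now $|\ell|_4^4\le W(1+|\ell|_\infty^2)$, so Cauchy–Schwarz bounds its $L^p$ norm by $O(n)$.

The rows of $T$ have squared norms $O(t)$, and $\|T\|\lesssim1$. Hence $\mathbb E|TG|_4\lesssim(Nt^2)^{1/4}$, and $|Tz|_4^4\le|Tz|_\infty^2|Tz|^2\lesssim t$ for unit $z$. By (11),
$$\big\||T\xi|_4^4\big\|_p\lesssim Nt^2+n^2t\lesssim n ,$$
where the last step uses $Nt^3\lesssim1$. ∎

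### C. Removal of the provisional assumption

For a linear form $f$ and any $Y\ge0$, Hölder's inequality and Lemma 2 give
$$\langle f^2Y\rangle\le\langle f^2\rangle^{1-2/p}\langle f^4\rangle^{1/p}\|Y\|_p\lesssim\langle f^2\rangle\,\|Y\|_p , \tag{12}$$
because $n^{2/p}=n^{1/n}$ is bounded. Lemma 2 also gives $\|h_i\|_{4p}^2\lesssim\delta$. Therefore
$$\langle h_i^4\rangle\lesssim t\delta,\qquad\Gamma_{ii}\le\langle h_i^6\rangle\lesssim t\delta^2. \tag{13}$$
For a unit vector $a$, Cauchy–Schwarz gives $(a\cdot\psi(h))^2\le V\sum_ia_i^2h_i^2$. By (2), (12) and (8),
$$\|\Gamma\|\lesssim Nt^3,\qquad\|I-J-K\|\lesssim\delta . \tag{14}$$
Since $\|I-K\|\le1$, we obtain $\|J\|\le\frac32$ when $\kappa_0$ is small.

Next, $h_i$ does not involve $\sigma_i$, so $\Sigma\succeq(1-t)I$ implies $\langle(\sigma_i-\lambda h_i)^2\rangle\ge1-t$ for all real $\lambda$. Optimizing over $\lambda$ gives $\langle\sigma_ih_i\rangle^2\le t\langle h_i^2\rangle\le4t^2$. Hence
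$$\langle h_i^2\rangle=\langle\sigma_ih_i\rangle+\langle h_i\psi(h_i)\rangle\le2t+O(t\delta)\le3t .$$

Thus (7) implies a strictly stronger version of itself. Consider the exact fits to $I+\tau(\Sigma-I)$ for $0\le\tau\le1$. These matrices lie in the interior of the realizable set and satisfy the hypothesis of Theorem 2 with the same $t$. The set of $\tau$ for which (7) holds is closed and contains $0$. By the strict improvement it is also open in $[0,1]$. So (7) holds at $\tau=1$.

### D. Error on the couplings

We first refine (3). By (7), $\langle g(h_i)\bar g_{ij}\rangle\ge\frac12$. The positive semidefinite matrix $\Sigma-(1-t)I$ has diagonal $t$, so $|\Sigma_{ij}|\le t$ for $i\neq j$. Equation (3) then gives $|J_{ij}|\lesssim t$.

Now use $\bar g_{ij}=g(h_{j\setminus i})+O(J_{ij}^2)$, the bound $|\tanh^2z-z^2|\le z^4$, and (13):
$$\langle g(h_i)\bar g_{ij}\rangle=1-\langle h_i^2\rangle-\langle h_{j\setminus i}^2\rangle+O(t\delta),\qquad D_iD_j=1-\langle h_i^2\rangle-\langle h_j^2\rangle+O(t\delta).$$
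These agree up to $O(t\delta)$, because
$$\langle h_j^2\rangle-\langle h_{j\setminus i}^2\rangle=J_{ij}^2+2J_{ij}\langle m_ih_{j\setminus i}\rangle=O(t^2).$$
Comparing (2) with (3), we arrive at
$$J^{MF}_{ij}-J_{ij}=\frac{\Gamma_{ij}}{D_iD_j}+O(t\delta)\,|J_{ij}|\qquad(i\ne j). \tag{15}$$

It remains to bound $\|\Gamma\|_F$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above 2, and let $k$ be its rank. By (14), $\Pi J\Pi\succeq\Pi/4$, so $k\le16\|J\|_F^2$.

Split $h=u+y$ with $u=J\Pi\sigma$. The two parts are uncorrelated, so $\langle u_i^2\rangle\le4t$. Also $\langle|y|^2\rangle\le2\|J\|_F^2$. Let $\theta_1,\dots,\theta_k$ be the principal components selected by $\Pi$, normalized to unit variance. Each $u_i$ is a linear combination of them, so $u_i^2\le4t\sum_a\theta_a^2$. Using (12) and Lemma 2,
$$\operatorname{tr}\Gamma\le\sum_i\langle h_i^6\rangle\le8t\sum_a\langle\theta_a^2V\rangle+2\sum_i\langle y_i^2h_i^4\rangle\lesssim(Nt^3+\delta^2)\|J\|_F^2 .$$
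We have $t\delta\le\delta^2\lesssim t^2+Nt^3$. Since $\|\Gamma\|_F^2\le\|\Gamma\|\operatorname{tr}\Gamma$, equation (14) gives
$$\|\Gamma\|_F\lesssim(t^2+Nt^3)\|J\|_F .$$
Together with (15), this proves Theorem 2. ∎

## V. Sharpness of the error estimate

The upper bound in Theorem 1 follows from Theorem 2 when $Nt^3\le\kappa_0$, and from the cap otherwise.

For the lower bound, return to the four-group model. Assume $Nt\ge C_1$ and $Nt^3\le\kappa_1$, where $C_1$ is a large universal constant and $\kappa_1\le\kappa_0$ is a small one. Then
$$\delta^2\le2\,(C_1^{-1}+\kappa_1)\,Nt^3. \tag{16}$$
The explicit form of $\Sigma$ gives $\|J^{MF}\|_F\asymp1$. By Theorem 2, $\|J\|_F\asymp1$, so Lemma 1 applies. Here $\Pi=\Pi_1$, and the two decompositions $h=u+y$ coincide. Since $\Pi_3u=0$,
$$\langle|\Pi_3\psi(u)|^2\rangle\gtrsim Nt^3 .$$

We now pass from $\psi(u)$ to the residual $r$. From $|\psi(h_i)-\psi(u_i)|\le|y_i|\max(h_i^2,u_i^2)$, Lemma 2 and (12), we get $\langle|\psi(h)-\psi(u)|^2\rangle\lesssim\delta^2$. The matrix $I-J-DK$ in (1) commutes with $\Pi_3$ and has norm $O(\delta)$, while $\langle|\Pi_3\sigma|^2\rangle\le2$. So $\Pi_3r$ differs from $\Pi_3\psi(u)$ by $O(\delta)$ in root mean square. By (16),
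$$2\|\Gamma\|\ge\langle|\Pi_3r|^2\rangle\gtrsim Nt^3 .$$
By (13), the off-diagonal part of $\Gamma$ has Frobenius norm at least $\|\Gamma\|-O(t\delta^2)$. Equations (15) and (16) then give $\|J^{MF}-J\|_F\gtrsim Nt^3$. Hence $\varepsilon(N,t)\gtrsim Nt^3$ in this range.

For general $N$ and $t$, let $N'$ be the largest multiple of four not exceeding $\min(N,\kappa_1t^{-3})$. If $N't\ge C_1$, monotonicity gives
$$\varepsilon(N,t)\ge\varepsilon(N',t)\gtrsim\min(1,Nt^3).$$
Otherwise $\min(Nt^3,\kappa_1)\le(C_1+4)t^2$. In both cases, combining with (5) completes the proof of Theorem 1. ∎

## VI. Conclusion

For zero-field Ising models, MF and exact inference agree uniformly over all data precisely when $N(1-\alpha)^3\to0$. The two-spin calculation gives the worst-case order of the error only while $N(1-\alpha)$ stays bounded or the error is already of order one. Below the threshold, the collective part of the error is the covariance $\Gamma$ of the nonlinear response of the spins. Above it, the exact couplings can be dominated by modes that the correlation matrix does not distinguish from its bulk.

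Homogeneous Potts models fail much earlier, at $N(1-\alpha)$ of order one, because their mean-field transition is of first order. This gives a worst-case counterpart to the gap between Ising and Potts inference observed in [3].

These results do not contradict the good performance of moderate pseudo-counts on the sparse networks simulated in [3]. They show that no pseudo-count can give such performance on all networks. Our constants are not optimized, and we have not treated Potts models with unequal symbol frequencies. It would also be useful to know how the threshold changes when the error is measured by the likelihood, or by the ranking of the couplings used in contact prediction.
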